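# Routing of Carrier-vehicle Systems with a Free Carrier Route: An Approximation Scheme in the Plane for Any Fixed Speed Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truck carries one drone, which delivers one parcel per flight and rejoins the truck between flights. Othman, Shurbevski, Karuno and Nagamochi studied this system with the truck's route fixed, and left the routing of both vehicles as future work. We give a deterministic polynomial-time approximation scheme for minimizing the completion time when both vehicles are routed in the Euclidean plane, for every fixed ratio of their speeds. The flight range is unlimited, and the truck may wait and revisit points. The scheme covers delivery by the drone alone from a given set of rendezvous points, the Traveling Salesman Problem with Drone, and the horsefly problem with a given depot. In contrast, if the route is prescribed and may retrace itself, then approximating the completion time within any constant factor below 2 is NP-hard, even for collinear points. This factor is tight.

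**Keywords:** vehicle routing, traveling salesman problem with drone, approximation scheme, hardness of approximation

## 1. Introduction

A truck and a drone save time by working simultaneously. While the drone flies to a customer, the truck drives on, and whichever reaches the next meeting point first waits for the other. The duration of a delivery round is therefore a sum of maxima of path lengths, which sets these problems apart from classical routing.

Othman, Shurbevski, Karuno and Nagamochi [16] considered the case in which the truck's route is given and the drone makes every delivery. For their Last-Stretch Delivery Problem (LSDP) they obtained a 2-approximation, assuming that the weights are metric and the route is a line in that metric. They proposed the routing of both vehicles for further study. Given routes were also studied by Boysen et al. [4], and straight routes, with other objectives, by Krizanc et al. [12] and by Oommen and Luo [19].

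Mathew et al. [13] let the truck choose its route and reduced the problem to the Generalized TSP. Graph models with a free route appear in [17]. Carlsson and Song [5] gave an asymptotic analysis of the *horsefly problem*, in which the vehicles may meet anywhere in the plane.

Murray and Chu [15] allowed the truck to deliver as well. For the resulting Traveling Salesman Problem with Drone (TSP-D), with a drone $\alpha\ge1$ times as fast as the truck, Agatz et al. [1] proved a ratio of $2+\alpha$. Othman et al. [18] improved this to $\min\{3/2+\alpha,\,1+\sqrt n\}$ for $n$ customers. Morandi et al. [14] gave related bounds and hardness results for several drones. These results concern general metrics. To our knowledge, no approximation scheme was known for any of these free-route problems, even in the plane with $\alpha=2$.

We give a polynomial-time approximation scheme in the plane, for one drone of unlimited range and every fixed $\alpha>0$. It applies to the free-route LSDP and to the TSP-D (Theorem 3), and to their versions with meetings anywhere (Corollary 1). As in [1], the truck may wait and revisit points. We also show that for an arbitrary prescribed route, the best ratio for the completion time is 2 unless P = NP (Theorem 1). Thus fixing the route can make the problem harder to approximate.

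Our starting point is Arora's shifted dissection [2]. His patching argument reconnects the pieces of a tour freely. Here the path driven during one flight must stay connected, and its own length must be controlled. A square may be traversed by such paths at $\Theta(\log n)$ different scales, and recording crossing points and a length for each of them takes superpolynomial time. We introduce two tools that spend only a constant number of bits per path on average.

- A patching lemma for $O(\log n)$ paths at once lets them share a few *gates* (Lemma 3).
- A pruning rule replaces the lengths of almost all these paths by coarse *prices*. A minimax argument and a variance bound show that a near-optimal solution survives (Lemma 6).

Several ingredients come from earlier work. Rao and Smith [20] patch a fixed supergraph of the solution, and Kisfaludi-Bak et al. [11] adapt portals to the number of crossings. Paying separately for badly cut objects follows Cohen-Addad et al. [6]. Das and Mathieu [7] keep rounded information about many tours in a quasi-polynomial scheme. Replacing a flight by a round trip from its nearer end appears in [14]. Lagrangian prices are a standard tool for budget constraints (see [10]). Bamas et al. [3] round over dynamic programs with many constraints, but with a violation factor that grows with the input.

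Section 2 defines the problems, and Section 3 proves the hardness result. Section 4 establishes the structure of near-optimal schedules, Section 5 gives the algorithm, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $|pq|$ for Euclidean distance, $|G|$ for the total length of a path or multigraph, and $x^+=\max\{x,0\}$. Input points have rational coordinates. The truck has speed 1, and the drone has a fixed rational speed $\alpha>0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

A multigraph is *even* if all its degrees are even, where a loop counts twice. Any $N$ points in a square of side $D$ have a closed tour of length $O(D\sqrt N)$ [9].

**Observation 1** Let $X$ be a vertex set of even size in a tree. Each edge can be taken once or twice so that $X$ is the set of vertices of odd degree.

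Indeed, take an edge once exactly when each side of it contains an odd number of vertices of $X$.

### 2.2 Problem Models

Let $R$ be a finite set of rendezvous points and $C$ a set of $n$ customers, several of whom may share a location. There are two kinds of *operation* with *ends* $a,b\in R$.

- In a *ride*, the truck carries the drone from $a$ to $b$, in time $|ab|$.
- In a *sortie* $(a,Q,b,c)$, the truck follows a polygonal path $Q$ from $a$ to $b$ with vertices in $R$, while the drone serves customer $c$. Its time is
$$\max\{|Q|,\ (|ac|+|cb|)/\alpha\}. \tag{1}$$

A sortie is a *round trip* if $Q$ is a single point, and *moving* otherwise. A *schedule* is a sequence of operations, each starting where the previous one ends. Its time is the sum of their times, and OPT denotes the minimum feasible time.

**The Free-Route Last-Stretch Delivery Problem - FREE-LSDP**

**Instance:** Sets $R$ and $C$ in the plane, and a depot $r_0\in R$.

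**Feasible Solution:** A schedule from $r_0$ to $r_0$ with a sortie for every customer.

**Objective:** Minimize the time.

**The Traveling Salesman Problem with Drone - TSP-D**

**Instance:** As above, with every customer located at a point of $R$, and a subset of the customers *eligible* for the drone.

**Feasible Solution:** A schedule from $r_0$ to $r_0$ whose sorties serve only eligible customers, and in which every other customer lies at a vertex of the truck's route.

**Objective:** Minimize the time.

**The Fixed-Route Last-Stretch Delivery Problem - FIX-LSDP**

**Instance:** A polygonal route $r_1,\dots,r_M$, whose vertices may repeat, and a set $C$.

**Feasible Solution:** A schedule with a sortie for every customer, in which the truck follows exactly this route and operations begin and end at its listed vertices.

**Objective:** Minimize the time.

The LSDP of [16] charges a sortie its flight time alone. Under the metric and line assumptions made there, the truck is never the later vehicle, so that charge equals the elapsed time.

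In the FREE-LSDP all customers are eligible. In both free-route problems we regard customers at $r_0$ or at an end of an operation as served, and delete sorties of time zero. The *skeleton* of a collection of operations is the multigraph on $r_0$ and their ends, with one edge $ab$ per operation. Operations are reversible, so Euler's theorem gives the following.

**Observation 2** A collection of operations can be arranged into a schedule from $r_0$ to $r_0$ if and only if its skeleton is connected and even.

## 3. NP-hardness

The TSP-D contains the Euclidean TSP and is therefore NP-hard. For a fixed route we prove more, using the gap established by Dinur et al. [8] in its standard unweighted form. For every $\eta>0$ there is a $k$ such that it is NP-hard to distinguish $k$-uniform hypergraphs on $N$ vertices that have a vertex cover of size at most $\eta N$ from those in which every vertex cover has size at least $(1-\eta)N$.

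**Theorem 1** For every fixed $\alpha>0$, the FIX-LSDP has a 2-approximation algorithm. It is NP-hard to approximate within any constant factor below 2, even if all points are collinear and the route runs back and forth along their line.

**Proof.** For the upper bound, which follows the argument of [16], drive the route and serve each customer by a round trip from a nearest vertex. The length of the route and the total time of these trips are each at most OPT.

For the lower bound, let $T=1/\eta$ be an integer and let $(V,E)$ be a hypergraph as above. Put $B=T|E|$. Identify the *marks* $1,\dots,B$ on the real line with the pairs $(e,t)\in E\times\{1,\dots,T\}$.

The route consists of laps $(v,t)\in V\times\{1,\dots,T\}$ in lexicographic order. Lap $(v,t)$ starts at 0, has a vertex at each mark $(e,t)$ with $v\in e$, turns at $B+1$, and returns directly to 0. A lap has length $\ell=2(B+1)$, and the route has length $L=NT\ell$. Place $\lceil\alpha L\rceil$ customers at each mark and $N$ *far* customers at $-\alpha T\ell/2$.

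Suppose that there is a cover of size at most $\eta N$. Its laps serve all marks at no extra time. For each other vertex, one sortie spanning its $T$ laps serves a far customer at no extra time. The remaining far customers take round trips from 0, each of time $T\ell$. Hence $\mathrm{OPT}\le(1+\eta)L$.

Now suppose that every cover has size at least $(1-\eta)N$, and take a schedule of time less than $2L$. Some operation begins or ends at each mark, since otherwise the customers at that mark alone take time at least $2L$. Call a lap *interrupted* if an operation begins or ends at one of its marks. For each $t$, the vertices $v$ with $(v,t)$ interrupted form a cover. So at most $\eta NT$ laps are uninterrupted.

The truck path of a sortie consists of uninterrupted laps and parts of at most two other laps. During the far sorties the truck therefore covers at most $\eta L+2N\ell=3\eta L$. These sorties take time at least $L$, and the other operations take at least $(1-3\eta)L$. Thus $\mathrm{OPT}\ge(2-3\eta)L$. The ratio $(2-3\eta)/(1+\eta)$ tends to 2 as $\eta\to0$. □

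## 4. Structure of Near-optimal Schedules

From now on we treat the FREE-LSDP and the TSP-D together. Fix $\varepsilon=2^{-g}$ with an integer $g\ge2$, and assume $n\ge2$. It suffices to reach the ratio $1+O(\varepsilon)$.

### 4.1 Rounding and Dissection

Let $\Delta$ be the largest $\ell_\infty$-distance from $r_0$ to a customer; the case $\Delta=0$ is trivial. Then $\mathrm{OPT}=\Omega(\Delta)$ and $\mathrm{OPT}=O(n\Delta)$, so we discard the points of $R$ beyond distance $O(n\Delta)$.

Keeping one service per customer and taking shortcuts reduces any schedule to $O(n)$ straight segments. Hence we may move all points to the centers of their squares in a grid of mesh $\varepsilon\Delta/n$. Schedules transfer in both directions with additive error $O(\varepsilon\Delta)$.

After scaling, all points are centers of unit squares of the integer grid. Choose $h=O_\varepsilon(\log n)$ such that they lie in $[0,2^{h-1}]^2$ and
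$$2^{h-g-1}\ge\max\{1,\alpha\}\,\mathrm{OPT}. \tag{2}$$

**Nets and stations.** Order $R$ with $r_0$ first. For $i\ge0$, let $\nu_i(p)$ be the first point of $R$ in the square containing $p\in R$ of the grid $2^i\mathbb Z^2$. For $i<0$, let $\nu_i(p)=p$. The sets $R_i=\nu_i(R)$ satisfy $r_0\in R_{i+1}\subseteq R_i$, and $|p\,\nu_i(p)|\le\sqrt2\cdot2^i$.

For a customer $c$, let $p$ be a nearest point of $R$, and let $i_c\ge0$ be the least integer with $|cp|\le2^{i_c}$. The *station* of $c$ is $p_c=\nu_{i_c}(p)$. It satisfies $|cp_c|<3\cdot2^{i_c}$.

**Cells.** A *shift* is a pair $(x,y)\in\{0,\dots,2^{h-1}-1\}^2$. The *root* $[-x,2^h-x]\times[-y,2^h-y]$ is divided recursively into four equal *cells*, down to unit *leaves*. A cell $v$ of *level* $i$ has side $D(v)=2^i$. Under a uniformly random shift, each line of the integer grid belongs to the level-$i$ grid with probability $2^{-i}$, for $i\le h-1$.

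Customer $c$ is *registered* at the level-$i_c$ cell containing $p_c$. For a cell $v$ of level $i$ we define three further objects.

- Its *anchors* are the points of $R_{i-2g}$ in $v$. Each is also an anchor of the child containing it.
- Its *tiles* are the half-open squares of side $\varepsilon^2D(v)$ that partition the square of side $7D(v)$ concentric with $v$. They contain all customers registered at or below $v$. Each tile of a child lies in a tile of $v$.
- Its *ports* divide each side into $m=2h/\varepsilon$ equal parts, and include the corners.

A cell has $O_\varepsilon(1)$ anchors and tiles. For anchors $a,b$ and a tile $z$ of $v$, fix a rational estimate $f(a,z,b)$ such that
$$0\le f(a,z,b)-(|ac|+|cb|)/\alpha=O(\varepsilon^2D(v))\quad\text{for all points }c\in z. \tag{3}$$

Ports and input points lie in $\frac1m\mathbb Z^2$. For an edge $e$ between two of them, let $w(e)$ be its length rounded up to a multiple of $\varepsilon/m$. Then $|e|\le w(e)\le(1+\varepsilon)|e|$.

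### 4.2 Plans

Set
$$\kappa=(\varepsilon^{-1}+1)^2\varepsilon^{-2},\qquad K=\kappa h+1,\qquad A=\lceil\log_2K\rceil,\qquad q=\kappa h/\varepsilon,$$
and $\mu_k=(A-k+1)^2/\varepsilon$ for $k=0,\dots,A$. Note that $\sum_k1/\mu_k\le2\varepsilon$.

There are $K$ *colors*: the color 0, and $\kappa$ colors belonging to each level $1,\dots,h$. A color is *open* at $v$ if it is 0 or its level exceeds that of $v$.

A *gate list* for $v$ has, on each side of $v$ and for each *rank* $k\in\{0,\dots,A\}$, at most $\mu_k$ *gates*. A gate of rank $k$ is a new vertex placed at a port of that side. It carries at most $2^k$ colors, all open at $v$. Distinct gates may have the same position. The root has no gates.

Given gate lists, a *graph of color $\chi$ in a cell $u$* has as vertices some points of $R$ in $u$ and all gates carrying $\chi$ of cells at or below $u$. Each edge is *owned* by a cell $v$ at or below $u$. Its two ends are among the gates of $v$, the gates of the children of $v$, and, if $v$ is a leaf, the point of $R$ in $v$. A cell owns at most two copies of any edge of the graph.

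A *plan* consists of gate lists, a graph $H_0$ of color 0 in the root, *missions*, and round trips, subject to the following conditions.

- **(P1)** A mission $j$ has a *home* cell $u_j$, a color of that cell's level, anchors $a_j,b_j$ and a tile $z_j$ of $u_j$, and a graph $H_j$ of its color in $u_j$. Missions with the same home have different colors. The graph $H_j$ is connected and contains $a_j,b_j$, and adding the *link* $a_jb_j$ makes it even.
- **(P2)** The graph $H_0$ contains $r_0$ and all $a_j,b_j$. Adding all links makes it connected and even.
- **(P3)** A round trip at a cell $v$ is given by a tile $z$ of $v$ and an anchor $a$ of $v$ that is a vertex of $H_0$. Each mission or round trip has its own eligible customer, who lies in its tile and is registered at or below its cell.
- **(P4)** Every other customer is located at a point of $R$ that is a vertex of $H_0$ or, in the TSP-D, of some $H_j$.

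The *cost* of a plan is
$$w(H_0)+\sum_j\max\{w(H_j),f(a_j,z_j,b_j)\}+\sum_{\text{round trips}}f(a,z,a). \tag{4}$$
The *load* $W(v)$ is the total $w$-length of the edges of nonzero color owned at or below $v$. We write $D_j=D(u_j)$.

**Lemma 1** A plan can be converted in polynomial time into a feasible schedule whose time is at most its cost.

**Proof.** For each mission, take an Euler trail of $H_j$ from $a_j$ to $b_j$ and skip its gates. This is the truck path of a sortie. Take an Euler tour of $H_0$ with the links, skip its gates, replace each link by its sortie, and insert the round trips. By (P3) and (P4) all customers are served. The triangle inequality and (3) bound the time by (4). □

### 4.3 Existence of a Good Plan

We need two lemmas. The first does not involve the shift.

**Lemma 2** There is a feasible schedule $S$ of time $(1+O(\varepsilon))\mathrm{OPT}$ in which every sortie $(a,Q,b,c)$ has an integer *scale* $s$ and a *center* $o$ such that:

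1. $i_c\le s\le h-g-1$, and $Q$ and $p_c$ lie within distance $4\cdot2^s$ of $o$;
2. $a,b\in R_{s-g}$;
3. the sum of $2^s$ over all sorties is $O(\mathrm{OPT})$;
4. each square of the grid $2^s\mathbb Z^2$ contains the centers of at most $\varepsilon^{-2}$ moving sorties of scale $s$.

**Proof.** Start with an optimal schedule. Give each sortie the center $a$ and the least scale $s\ge0$ with $2^s\ge\max\{|Q|,|ac|+|cb|\}$. Its time is $\Omega(2^s)$, we have $i_c\le s$, and (2) gives $s\le h-g-1$.

Group the moving sorties by scale and by the grid square of their centers. Consider a group of $N>\varepsilon^{-2}$ sorties of scale $s$. Their ends and customers lie in a square of side $3\cdot2^s$.

- In the TSP-D, replace each sortie by rides along its truck path. Add a closed sequence of rides through one center and all $N$ customers.
- In the FREE-LSDP, replace each sortie by a round trip from the end nearer to its customer. This takes no longer. If its time is positive, it receives its own scale and center as above. Take a shortest spanning tree on the ends of the removed sorties. By Observation 1, add each tree edge as one or two rides so as to restore all degree parities of the skeleton.

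In both cases the skeleton stays connected and even. The time grows by $O(2^s\sqrt N)=O(\varepsilon N2^s)$, which sums to $O(\varepsilon)\mathrm{OPT}$ over all groups. Now items 3 and 4 hold.

Finally, put $a'=\nu_{s-g}(a)$ and $b'=\nu_{s-g}(b)$ for each sortie. Replace the sortie by a ride $aa'$, a sortie from $a'$ to $b'$, and a ride $b'b$. A round trip remains a round trip, and the path of a moving sortie is extended by $a'a$ and $bb'$. Keep the scale and center. This costs $O(\varepsilon2^s)$ and gives item 2. The new path is within $2\cdot2^s$ of the center, and $|op_c|\le2^s+3\cdot2^s$. This gives item 1. □

To *cancel* a sortie $(a,Q,b,c)$ of $S$ means to replace it by rides along $Q$, two rides between $a$ and $p_c$, and a round trip from $p_c$ to $c$. This preserves feasibility and adds time $O(2^s)$.

Let $\mathcal E$ list the following segments, as separate copies: the rides of $S$, the segments of the truck paths of its sorties, and all rides that would result from cancelling every sortie. The list is independent of the shift and has total length $O(\mathrm{OPT})$.

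A *crossing* is a passage of a segment of $\mathcal E$ from a leaf to an adjacent leaf. It is assigned to their common side. A passage through a grid point counts as two crossings, first of the vertical line and then of the horizontal one. A segment $pp'$ has $\|p-p'\|_1$ crossings, so the total number of crossings is $X=O(\mathrm{OPT})$.

**Lemma 3** For each shift there are a number $Y\ge0$, gates with at most $\mu_k$ of rank $k$ on each side of each cell, and a multigraph $H(F)$ for every $F\subseteq\mathcal E$, with edges owned as in Section 4.2, such that:

1. The vertices of $H(F)$ are the ends of the segments of $F$ and some gates on sides crossed by $F$. The ends keep their degree parities, and ends connected in $F$ remain connected. Each of these gates has even degree and is connected to an end.
2. Suppose that $F_1,\dots,F_t\subseteq\mathcal E$ are disjoint and each side of a cell is crossed by at most $K$ of them. Then a gate of rank $k$ belongs to at most $2^k$ of the graphs $H(F_l)$, and $\sum_l(|H(F_l)|-|F_l|)^+\le Y$.
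3. For a random shift, $\mathbb E[Y]=O(\varepsilon)\mathrm{OPT}$.

**Proof.** *Bundles.* Fix a line $\ell$ of the integer grid, with $X_\ell$ crossings. The cells project onto a binary hierarchy of intervals of $\ell$, which depends only on the shift along $\ell$. For each interval $J$, from short to long, we partition its crossings into *bundles*, each with a rank and a location in $J$.

A unit interval starts with its crossings as single bundles of rank 0. A longer interval starts with the bundles of its two halves. Then, for $k=0,\dots,A$ in turn, cut $J$ into $\mu_k$ equal parts and do the following in each part.

- If $k<A$, pair off the bundles of rank $k$, leaving at most one unpaired. In each pair, one bundle absorbs the other and takes rank $k+1$.
- If $k=A$, let one bundle of rank $A$ absorb all the others of that rank.

An absorbing bundle keeps its location. So an absorbed bundle of rank $k$ moves by at most $|J|/\mu_k$, and $J$ ends with at most $\mu_k$ bundles of rank $k$.

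A bundle has exactly $2^k$ crossings when it first takes rank $k$, and these sets of crossings are disjoint for fixed $k$. Hence, if $t_{J,k}$ bundles of rank $k$ are absorbed in $J$, then
$$\sum_{J\subseteq\ell}t_{J,k}\le X_\ell/2^k. \tag{5}$$

For each cell and each bundle of one of its sides, create a gate of the same rank at the port of that side nearest to the bundle.

*The graph $H(F)$.* Use the gates whose bundles contain a crossing of $F$. Cut the segments of $F$ into pieces at their crossings. In each leaf, move the cut ends to the corresponding gates of that leaf. Then add *connectors* as follows. Consider a used gate on a side $J'$ of a child of a cell $v$.

- If $J'$ is half of a side of $v$, join the gate to the gate of $v$ whose bundle contains its bundle.
- Otherwise $J'$ is shared with a sibling. Join the two gates of this bundle by one edge of length zero.

These edges are owned by $v$. The connectors form a forest, with one tree for each used bundle on a side shared by siblings. Each crossing of $F$ in that bundle attaches two ends of pieces to the tree. By Observation 1, we can take every connector once or twice so that all gates have even degree. Wherever three parallel copies of an edge occur, delete two, and repeat as needed. Item 1 follows.

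*Length.* A bundle of rank $k<A$ has $2^k$ crossings, and $K\le2^A$. This gives the first claim of item 2.

Consider a side $J$ of a non-leaf cell $v$, containing $X_J$ crossings. Over all $F_l$, at most $X_J$ connectors lead from children of $v$ to its gates on $J$, before doubling. Each has length at most $|J|/m$ plus the distance moved in $J$ by the bundle of its lower end.

An absorption of rank $k$ affects at most $2^k$ of these connectors. Indeed, the absorbed bundle either has exactly $2^k$ crossings, or is a single bundle of rank $A$ inherited from a half of $J$. In the latter case it has at most one connector for each $F_l$ that crosses $J$, so at most $K$.

For a leaf, the same bounds apply to the displacements of the cut ends. An interval is a side of at most two cells, and a connector is taken at most twice. So item 2 holds with
$$Y=4\sum_{J\text{ a side of a cell}}|J|\Bigl(\frac{X_J}{m}+\sum_k\frac{2^kt_{J,k}}{\mu_k}\Bigr).$$

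*Expectation.* Sides of the root have no crossings. Given the shift along $\ell$, the bundles on $\ell$ are fixed, and an interval $J$ of length at most $2^{h-1}$ is a side of a cell with probability at most $1/|J|$. By (5),
$$\mathbb E[Y]\le4\sum_\ell X_\ell\Bigl(\frac hm+\sum_k\frac1{\mu_k}\Bigr)\le10\,\varepsilon X.\qquad\square$$

**Theorem 2** For some shift there is a plan $P^*$ of cost $(1+O(\varepsilon))\mathrm{OPT}$ whose missions satisfy
$$\sum_jD_j=O(\mathrm{OPT}/\varepsilon)\qquad\text{and}\qquad W(u_j)\le qD_j\ \text{ for all }j. \tag{6}$$

**Proof.** Take $S$ from Lemma 2 and a random shift. Cancel each sortie whose closed disk of radius $4\cdot2^s$ about its center is not contained in the interior of a cell of level $s+g$. Each sortie is cancelled with probability $O(\varepsilon)$, so the expected added time is $O(\varepsilon)\mathrm{OPT}$.

Assign each remaining sortie to the level-$(s+g)$ cell containing its disk. By Lemma 2, its ends are anchors of that cell, and its customer is registered at or below it. The cell meets at most $(\varepsilon^{-1}+1)^2$ half-open squares of the grid $2^s\mathbb Z^2$, so it receives at most $\kappa$ moving sorties. Make these its missions, with distinct colors and with $H_j=H(Q_j)$.

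The path $Q_j$ lies in the interior of $u_j$. If it crosses a side of a cell $v$, then $v$ is a proper descendant of $u_j$. This has three consequences: the color of $j$ is open at $v$, all edges of $H_j$ are owned at or below $u_j$, and each side is crossed by at most $\kappa h=K-1$ missions. Lemma 3 now gives $W(\mathrm{root})=O(\mathrm{OPT}+Y)$.

Next cancel, simultaneously, all missions whose home $u$ has $W(u)>qD(u)$. For one such home this adds time $O(\kappa D(u))=O(\kappa W(u)/q)$. The loads on one level sum to at most $W(\mathrm{root})$. So the total added time is
$$O(\kappa h/q)\,W(\mathrm{root})=O(\varepsilon)(\mathrm{OPT}+Y).$$
Loads only decrease, which gives the second condition of (6). The first follows from $D_j=2^s/\varepsilon$ and item 3 of Lemma 2.

The rides of the resulting schedule form a sublist $F_0\subseteq\mathcal E$. Let $H_0$ be $H(F_0)$ together with any remaining vertices of the skeleton. Let each gate carry the colors of the graphs containing it. Lemma 3, applied to $F_0$ and the surviving paths $Q_j$, shows that the gate lists are valid and that (P1) and (P2) hold. Place the round trip of a cancelled sortie at the cell where its customer is registered; the station is an anchor of that cell. Then (P3) and (P4) hold as well.

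Redrawing adds at most $Y$ to the time, and passing to $w$ costs a factor of at most $1+\varepsilon$. The estimates (3) add $O(\varepsilon2^s)$ per sortie. Hence the expected cost is $(1+O(\varepsilon))\mathrm{OPT}$, and some shift attains this bound. □

## 5. Approximation Algorithm

### 5.1 The Procedure

A *partial plan* $P$ at a cell $v$ specifies the gate lists, vertices, edges, missions and round trips at and below $v$. Its missions satisfy (P1) and have their anchors in the graph of color 0, and (P3) holds. Every customer registered at or below $v$ is assigned as in (P3), is served as in (P4), or is eligible and *waiting*.

Each color open at $v$ forms a *fragment*. In the TSP-D, a vertex of any fragment counts for (P4). Links count towards the degrees and connectivity of the fragment of color 0, but not its length. The *terminals* of a fragment are its vertices that are gates or anchors of $v$. We require that every component contain a terminal and that all other vertices have even degree.

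Let $x_\chi(P)$ be the $w$-length of the fragment of color $\chi\ne0$. Let $\mathrm{cost}(P)$ be (4), restricted to the fragment of color 0 and the missions and round trips at or below $v$. The *signature* of $P$ records:

- the gate list of $v$;
- the terminals of each fragment, their degree parities, and which of them are connected;
- the number of waiting customers in each tile;
- the load $W(v)$.

It does not record the individual lengths $x_\chi(P)$.

A *step* at $v$ extends partial plans of its children, if it has any. It chooses:

- the gate list of $v$ and the edges owned by $v$;
- at a leaf, the fragments containing its point of $R$, and how many eligible customers located there become waiting;
- for each color of the level of $v$, either a mission $(a,z,b)$ or no mission, in which case that color must have no vertices in $v$;
- the number of round trips for each anchor and tile.

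Customers not located in $R$ become waiting at the cell where they are registered. Each new mission or round trip takes any waiting customer of its tile. A step is *legal* if the result is a partial plan.

New edges and links touch the fragments of the children only at terminals, and tiles are nested. Therefore legality and the new signature depend only on the step and the signatures of the children. At the root, the signature also determines whether the partial plan is a plan.

The plan $P^*$ restricts to a partial plan $P^*_v$ at every cell. To check the terminal requirement, note that a component is attached to the rest of its graph at a gate of $v$ or at an end of a link of a higher mission. If it is not attached at all, it contains $a_j$ or $r_0$. All these points are terminals, as is $b_j$ when it lies in $v$. The restrictions arise from one another by legal steps.

Let $D_\chi=2^i$ for a color $\chi$ of level $i$, and set
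$$\delta=\varepsilon^3,\qquad \eta_\chi=\frac{\delta^2D_\chi}{qh},\qquad \Pi=\{0,\varepsilon,2\varepsilon,\dots,2\}.$$
For a signature with load $W$, an open color $\chi\neq0$ is *light* if $W\le\delta D_\chi$, and *heavy* if $\delta D_\chi<W\le qD_\chi$. A *price vector* $\pi$ assigns a value in $\Pi$ to each light color.

**Procedure Combine and Prune**

**Input:** A rounded instance of the FREE-LSDP or the TSP-D, and $\varepsilon$.

**Output:** A feasible schedule.

1: **for** each shift, and each cell $v$ with children before parents **do**

2: &emsp;Apply every legal step at $v$ to every choice of one retained partial plan per child;

3: &emsp;Group the results by signature and by the integers $\lceil x_\chi(P)/\eta_\chi\rceil$ for the heavy colors $\chi$;

4: &emsp;For each group and each price vector $\pi$, retain one member minimizing $\mathrm{cost}(P)+\sum_{\chi\text{ light}}\pi_\chi x_\chi(P)$

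5: **end for**;

6: Choose a cheapest plan among those retained at the root, over all shifts;

7: **return** its schedule from Lemma 1.

**Lemma 4** Procedure Combine and Prune can be implemented to run in $n^{O_\varepsilon(1)}$ time.

**Proof.** Recall that $2^A=O_\varepsilon(\log n)$. The color set of a gate of rank $k$ has at most $(e\,2^{A-k})^{2^k}$ possible values. A gate list is therefore described by
$$O\Bigl(\sum_k\mu_k\bigl(2^k(A-k+2)+\log m\bigr)\Bigr)=O_\varepsilon(2^A+A^3\log m)=O_\varepsilon(\log n)$$
bits.

Now count the triples consisting of a color and two vertices, each of which is an anchor of $v$ or a gate of $v$ or of a child carrying that color. There are $O_\varepsilon(K)$ triples with two anchors. Charge each other triple to a gate of least rank in it. There are $O_\varepsilon((A-k+1)^3)$ anchors and gates of rank at least $k$. So the number of triples is
$$O_\varepsilon\Bigl(K+\sum_k2^k(A-k+1)^5\Bigr)=O_\varepsilon(\log n).$$
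A constant number of bits per triple describes all terminals, parities, connections and edges owned by $v$.

In particular, a cell owns $O_\varepsilon(\log n)$ edges, so the load is a polynomially bounded multiple of $\varepsilon/m$. The remaining data of a signature or step consist of $O_\varepsilon(1)$ bounded choices and integers of size at most $n$. Hence there are $n^{O_\varepsilon(1)}$ signatures and steps.

A heavy color satisfies $W/q\le D_\chi<W/\delta$, so there are $O_\varepsilon(\log h)$ heavy colors. Since $x_\chi\le W\le qD_\chi$, each integer in Line 3 takes $O_\varepsilon(h^3)$ values. A signature thus has $2^{O_\varepsilon(\log^2h)}$ groups. There are at most $|\Pi|^K=n^{O_\varepsilon(1)}$ price vectors.

Consequently each cell retains $n^{O_\varepsilon(1)}$ partial plans. Each cell has at most four children, and there are polynomially many cells and shifts. □

### 5.2 The Approximation Ratio

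We first show that solutions which are good for each price vector can be mixed so that, on average, excess length is paid for.

**Lemma 5** Let $I$ be a finite set, $y^*\in\mathbb R_{\ge0}^I$, and $B\in\mathbb R$. Suppose that for each $\rho\in\Pi^I$ we have $\beta_\rho\in\mathbb R$ and $y_\rho\in\mathbb R_{\ge0}^I$ with $\beta_\rho+\rho\cdot y_\rho\le B+\rho\cdot y^*$. Then there is a distribution of $\rho$ on $\Pi^I$ such that
$$\mathbb E[\beta_\rho]+2\sum_{j\in I}\bigl(\mathbb E[y_{\rho,j}]-y_j^*\bigr)^+\le B+\varepsilon\sum_{j\in I}y_j^*.$$

**Proof.** The left side equals $\max_{p\in[0,2]^I}\mathbb E[\beta_\rho+p\cdot(y_\rho-y^*)]$. By the minimax theorem, its minimum over all distributions is
$$\max_{p\in[0,2]^I}\ \min_{\rho\in\Pi^I}\ \bigl(\beta_\rho+p\cdot(y_\rho-y^*)\bigr).$$
Given $p$, round each coordinate up to obtain $\rho\in\Pi^I$. As $y_\rho\ge0$, the expression is at most $\beta_\rho+\rho\cdot y_\rho-p\cdot y^*\le B+(\rho-p)\cdot y^*$. Each coordinate of $\rho-p$ is at most $\varepsilon$. □

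Fix the shift and the plan $P^*$ of Theorem 2. Loads now refer to $P^*$. At a cell $v$, identify each mission $j$ whose home is a proper ancestor of $v$ with its color. By (6), $W(v)\le W(u_j)\le qD_j$, so $j$ is light or heavy at $v$. Let $\mathrm{Lt}(v)$ and $\mathrm{Hv}(v)$ be the two sets of missions. Other nonzero open colors have no terminals, hence empty fragments, and we price them at 0.

Put $x_j^*(v)=x_j(P_v^*)$. Let $t_j(v)$ count the cells at or below $v$ at which $j$ is heavy. On each level, at most $W(u_j)/(\delta D_j)\le q/\delta$ cells below $u_j$ have load above $\delta D_j$. Thus
$$\eta_j\sum_{v\text{ a child of }u_j}t_j(v)\le\delta D_j. \tag{7}$$
Finally, let $\mathrm{err}(v)$ be the sum of $2\varepsilon\,w(H_j)+2\varepsilon^2D_j$ over the missions of $P^*$ with home at or below $v$.

The next lemma uses randomness only to show that a good partial plan is retained. It splits the excess length of a heavy mission into a part $e_j$ that is already paid for and a small fluctuation $Z_j$.

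**Lemma 6** For every cell $v$ and every $\pi\in\Pi^{\mathrm{Lt}(v)}$, there are, on a finite probability space, a random retained partial plan $P$ with the signature of $P_v^*$, and random variables $e_j\ge0$ and $Z_j$ for $j\in\mathrm{Hv}(v)$, such that
$$x_j(P)\le x_j^*(v)+\eta_jt_j(v)+e_j+Z_j, \tag{8}$$
$$\mathbb E[Z_j]=0,\qquad \mathbb E[Z_j^2]\le\delta D_j\bigl(x_j^*(v)+\mathbb E[e_j]\bigr), \tag{9}$$
and
$$\begin{aligned}&\mathbb E\Bigl[\mathrm{cost}(P)+\sum_{j\in\mathrm{Lt}(v)}\pi_jx_j(P)+2\sum_{j\in\mathrm{Hv}(v)}e_j\Bigr]\\&\quad\le\mathrm{cost}(P_v^*)+\sum_{j\in\mathrm{Lt}(v)}\pi_jx_j^*(v)+\varepsilon\sum_{j\in\mathrm{Hv}(v)}x_j^*(v)+\mathrm{err}(v).\end{aligned} \tag{10}$$

**Proof.** We use induction on the level. At a leaf, the step of $P^*$ gives a partial plan satisfying (8)–(10) with $e_j=Z_j=0$, and only the pruning argument below is needed. Otherwise, let $U$ be the set of missions with home $v$.

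*Removing prices.* Consider a child $v'$. Since $W(v')\le W(v)$, we have $\mathrm{Lt}(v)\subseteq\mathrm{Lt}(v')$. Put $I=\mathrm{Lt}(v')\setminus\mathrm{Lt}(v)$, so that
$$I\cup\mathrm{Hv}(v')=\mathrm{Hv}(v)\cup U.$$
For each $\rho\in\Pi^I$, apply the induction hypothesis at $v'$ with prices $(\pi,\rho)$. Let $y_\rho$ be the vector of expected lengths of the missions in $I$, and let $y^*=(x_j^*(v'))_{j\in I}$. Let $\beta_\rho$ and $B$ be the left and right sides of (10) at $v'$, without the terms for $I$.

Lemma 5 gives a distribution of $\rho$. Draw $\rho$ from it, and then draw the corresponding partial plan $P'$ with its variables. For $j\in\mathrm{Hv}(v')$, conditions (8) and (9) are preserved by this mixture. For $j\in I$, define
$$e_j=\bigl(\mathbb E[x_j(P')]-x_j^*(v')\bigr)^+,\qquad Z_j=x_j(P')-\mathbb E[x_j(P')].$$
Then (8) holds and $\mathbb E[Z_j]=0$. The signature fixes the load, and $j$ is light at $v'$, so $0\le x_j(P')\le W(v')\le\delta D_j$. Therefore
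$$\mathbb E[Z_j^2]\le\delta D_j\,\mathbb E[x_j(P')]\le\delta D_j\bigl(x_j^*(v')+e_j\bigr).$$
Together with the conclusion of Lemma 5, this gives (8)–(10) at $v'$, with $\mathrm{Lt}(v)$ in place of $\mathrm{Lt}(v')$ and $\mathrm{Hv}(v)\cup U$ in place of $\mathrm{Hv}(v')$.

*Combining.* Draw these partial plans independently for the four children, and apply the step of $P^*$ at $v$. The result $P$ is formed in Line 2 and has the signature of $P_v^*$. For $j\in\mathrm{Hv}(v)\cup U$, let $e_j$ and $Z_j$ be the sums of the children's variables.

The step adds the same edges and round trip costs to $P$ as to $P^*_v$. Hence (8) holds for $j\in\mathrm{Hv}(v)$, even with $t_j(v)-1$ in place of $t_j(v)$. The children's variables $Z_j$ are independent with mean zero, so their second moments add. This gives (9).

*Completing missions.* For $j\in U$, inequalities (7) and (8) show that its graph in $P$ has length at most $w(H_j)+\delta D_j+e_j+Z_j$. Moreover,
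$$\mathbb E|Z_j|\le\sqrt{\delta D_j\bigl(w(H_j)+\mathbb E[e_j]\bigr)}\le\varepsilon\bigl(w(H_j)+\mathbb E[e_j]\bigr)+\frac{\delta D_j}{4\varepsilon}.$$
Its flight estimate is the same as in $P^*$. Since $\delta=\varepsilon^3$, its expected term in (4) exceeds its term in $P^*$ by at most
$$2\,\mathbb E[e_j]+\varepsilon\,w(H_j)+2\varepsilon^2D_j.$$

Now add the four modified inequalities (10) of the children. For $j\in U$, their left sides contain $2\,\mathbb E[e_j]$, which pays for the first of these terms. Their right sides contain at most $\varepsilon\,w(H_j)$ for $j$. This amount and the other two terms are covered by the contribution of $j$ to $\mathrm{err}(v)$. So $P$ satisfies (10).

*Pruning.* Replace each outcome $P$ by the member of its group retained for $\pi$, keeping $e_j$ and $Z_j$. The signature is unchanged, and the left side of (10) does not increase. Each heavy length grows by at most $\eta_j$, which is covered by counting $v$ itself in $t_j(v)$. □

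**Theorem 3** For every fixed $\alpha>0$ and $\varepsilon>0$, the FREE-LSDP and the TSP-D in the Euclidean plane, as defined in Section 2.2, have deterministic polynomial-time $(1+\varepsilon)$-approximation algorithms.

**Proof.** Apply Lemma 6 at the root, where no mission is light or heavy. Some retained partial plan has the signature of $P^*$, and so is a plan, and has cost at most
$$\mathrm{cost}(P^*)+2\varepsilon\sum_jw(H_j)+2\varepsilon^2\sum_jD_j.$$
By (4) and Theorem 2, this is $(1+O(\varepsilon))\mathrm{OPT}$. Lemma 1 gives the schedule, and Lemma 4 bounds the running time. Undoing the rounding and rescaling $\varepsilon$ completes the proof. □

**Corollary 1** For every fixed $\alpha>0$, both problems also have approximation schemes when the vehicles may meet at any point of the plane. This includes the horsefly problem with a given depot.

**Proof.** As in Section 4.1, a near-optimal schedule can be taken to have $O(n)$ segments and to stay within distance $O(n\Delta)$ of the depot. Let $R$ consist of the depot, the customer locations, and the points of a grid of mesh $\varepsilon\Delta/n$ in this region. This set has polynomial size. Moving each vertex of the schedule to a nearest point of $R$ adds time $O(\varepsilon\Delta)=O(\varepsilon)\mathrm{OPT}$. Now apply Theorem 3. □

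## 6. Conclusion

For one truck and one drone of unlimited range in the plane, with a fixed speed ratio, the two routes can be optimized together to any fixed accuracy in polynomial time. When an arbitrary truck route is prescribed, 2 is the best ratio for the completion time unless P = NP. The latter result does not apply to the restricted metrics of [16], in which the route is a line.

The exponent of our running time depends on $\varepsilon$ and $\alpha$, and is far too large for practical use. We do not know whether an approximation scheme exists when $\alpha$ is part of the input. Limited flight range, several drones, and trucks confined to a road network are also not covered by our proofs.
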